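# A Short Proof of DP Duality for Dynamic Assortment with Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer who learns about demand during a season must repeatedly choose which products to place on a limited shelf. When can the shelf constraint be replaced by a state-dependent price without changing the optimal profit? The duality theorem of Caro and Gallien says that pricing always gives an upper bound, and that the best bound is exact if the profit-to-go is concave in the current assortment size at every reachable state. Their proof first establishes that information and additional shelf space are beneficial. We give a short induction that needs neither fact, using the positive part of the marginal value of shelf space as the price. Reachability here includes assortments that exceed the shelf capacity. A separate three-period example shows that the theorem is false if only feasible assortments are counted.

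## 1 Introduction

### 1.1 Motivation

Displaying a product earns revenue and also reveals something about its demand. Caro and Gallien (2005) model the resulting assortment problem as a dynamic program (DP), and study it by charging for shelf space instead of rationing it. The main theoretical result behind this approach is their DP duality theorem (their Propositions 1 and 2). Its weak part says that the relaxation is an upper bound. Its strong part says that the bound is exact under a concavity condition.

Their proof of the strong part has four stages:

1. An extra demand observation cannot lower the expected optimal profit (their Lemma 4). This is an induction with two cases, using independence, the martingale property of posterior means, Fubini's theorem and Jensen's inequality.
2. The profit-to-go therefore increases with the current assortment size (their Lemma 5).
3. A supporting line at the shelf capacity then gives a Lagrange multiplier (their Lemma 6).
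4. A second induction carries this through the season.

The first two stages hold most of the work. They ensure that the supporting line has nonnegative slope and that filling the shelf is optimal.

Our observation is that neither conclusion is needed. If a concave profit sequence decreases just beyond the capacity, it keeps decreasing, so the price zero already closes the gap. Allowing for this case takes one sentence, whereas excluding it takes two lemmas. What remains is a single induction that uses no property of Bayesian learning.

We review related work in §1.2 and set up the model in §2. The results are stated in §3, their scope is discussed in §4, and §5 concludes. Proofs are collected in the Appendix, where §A.1 and §A.2 form the entire proof of the duality theorem.

### 1.2 Literature Review

The model, the dual program and the theorem are due to Caro and Gallien (2005). That work also appears in Caro (2005) and Caro and Gallien (2007). Our numbering and comparisons refer only to the January 2005 manuscript, whose proof of the strong part is the only one we know. We keep its induction on the horizon and its grouping of assortments by size, and our proof of weak duality is essentially the same as theirs. We do not revisit their threshold results or index heuristic.

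The link between Lagrange multipliers and lines supporting a payoff-versus-resource curve is classical; see Everett (1963). So is the principle that a constraint which does not bind has price zero. We claim neither idea. Our contribution is to see that together they make the analysis of learning unnecessary here, and to settle the meaning of reachability in the hypothesis.

Lagrangian relaxations of weakly coupled DPs are developed by Whittle (1988), Castañon (1997), Hawkins (2003) and Adelman and Mersereau (2008). Brown and Zhang (2023) bound the difference between such relaxations and approximate linear programs. This literature mostly restricts the multipliers so that the problem decomposes. The theorem considered here lets them depend on the full state and compares the bound with the true optimum.

## 2 Model Definition and Discussion

### 2.1 Model Definition

#### 2.1.1 Supply and Demand

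There are $S$ products and room for $N$ of them, where $1\le N<S$. Product $s$ has margin $r_s>0$ and Poisson demand with unknown rate $\gamma_s$. The rates have independent Gamma priors with positive integer shapes $m_s$ and means $m_s/\alpha_s$, where $\alpha_s>0$. The one-period demands $n_s$ are thus independent, with

$$\Pr(n_s=k)=\binom{k+m_s-1}{k}\Big(\frac{1}{\alpha_s+1}\Big)^{k}\Big(\frac{\alpha_s}{\alpha_s+1}\Big)^{m_s},\qquad k=0,1,\dots \tag{1}$$

The state is $x=(\boldsymbol m,\boldsymbol\alpha)$. An assortment is a vector $u\in\{0,1\}^S$, and its size is $|u|=\sum_s u_s$. It moves the state to the *successor* $x^u$ with components $(m_s+n_su_s,\ \alpha_s+u_s)$. As in the original theorem, there is no implementation lag.

#### 2.1.2 Dynamic Programming Formulation

For a nonnegative function $V$ of the state, write

$$QV(x,u)=\sum_{s=1}^S r_s\frac{m_s}{\alpha_s}u_s+\mathbb E\big[V(x^u)\big].$$

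With $t$ periods left, the optimal profit is given by $J_0^*=0$ and

$$J_t^*(x)=\max_{|u|\le N}QJ_{t-1}^*(x,u).$$

Fixing the size of the current assortment at $C\in\{0,\dots,S\}$ defines

$$f_t(x;C)=\max_{|u|=C}QJ_{t-1}^*(x,u),\qquad\text{so that}\qquad J_t^*(x)=\max_{C\le N}f_t(x;C). \tag{2}$$

We call $f_t(x;\cdot)$ *concave* if its successive differences are nonincreasing.

### 2.2 Model Discussion

Starting from $x$ in period $t$, a state is *reachable* in period $\tau\le t$ if it can result from $t-\tau$ transitions under assortments in $\{0,1\}^S$. It is *feasibly reachable* if those assortments can all be chosen with $|u|\le N$.

Caro and Gallien (2005) do not define the word. Their induction identifies the primal and dual continuation values inside a maximum over all of $\{0,1\}^S$. This requires the first meaning, although their text mentions only feasible assortments at that step. Proposition 3 below shows that the statement is false under the second meaning.

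## 3 Analysis

### 3.1 The Dual Dynamic Program

A *dual policy* $\boldsymbol\lambda$ assigns a price $\lambda_t(x)\ge0$ to each period and state. Its value and the optimal dual value are defined by $H_0^{\boldsymbol\lambda}=H_0^*=0$ and

$$H_t^{\boldsymbol\lambda}(x)=\max_{u\in\{0,1\}^S}\Big\{QH_{t-1}^{\boldsymbol\lambda}(x,u)+\lambda_t(x)\,(N-|u|)\Big\}, \tag{3}$$

$$H_t^*(x)=\min_{\lambda\ge0}\ \max_{u\in\{0,1\}^S}\Big\{QH_{t-1}^*(x,u)+\lambda\,(N-|u|)\Big\}. \tag{4}$$

These quantities are well defined. They are nonnegative because $u=0$ is allowed, and we permit $H_t^{\boldsymbol\lambda}=+\infty$. Since $\mathbb E[n_s]=m_s/\alpha_s$, induction bounds $J_t^*$, $f_t$ and $H_t^*$ by $t\sum_s r_sm_s/\alpha_s$ (take $\lambda=0$ in (4)). The minimum in (4) is attained because its objective is nonnegative and piecewise linear with finitely many pieces.

The next two propositions are the duality theorem of Caro and Gallien.

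**Proposition 1 (Weak DP Duality)** *Every period $t$, state $x$ and dual policy $\boldsymbol\lambda$ satisfy*
$$J_t^*(x)\le H_t^*(x)\le H_t^{\boldsymbol\lambda}(x).$$

**Proposition 2 (Strong DP Duality)** *Fix a state $x$ in period $t$. Suppose that $f_\tau(y;\cdot)$ is concave whenever $1\le\tau\le t$ and $y$ is reachable from $x$ in period $\tau$. Then $J_t^*(x)=H_t^*(x)$, and this value is attained by the dual policy*

$$\lambda_\tau(y)=\big[f_\tau(y;N+1)-f_\tau(y;N)\big]^+. \tag{5}$$

Here $z^+=\max\{z,0\}$. In words, shelf space is priced at what one product beyond capacity would add, or is free if that amount is negative. Taking the positive part makes the price admissible by construction.

### 3.2 The Role of Reachable States

The dual retailer may overfill the shelf, and so may visit states that the primal retailer never sees. A duality gap at such a state can propagate to the start of the season.

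**Proposition 3** *There is an instance with $S=2$, $N=1$ and an initial state $x$ in period $3$ such that $f_\tau(y;\cdot)$ is concave for every $\tau\in\{1,2,3\}$ and every $y$ feasibly reachable in period $\tau$, and yet $J_3^*(x)<H_3^*(x)$.*

This result serves only to justify the definition in §2.2. It is not used in proving Propositions 1 and 2.

## 4 Model Extensions

The proofs of Propositions 1 and 2 use only two properties of $QV(x,u)$: it is monotone in $V$, and it depends only on the values of $V$ at successors of $x$. Both propositions therefore hold, with the same proofs, for any DP that has a countable state space, actions in $\{0,1\}^S$, the constraint $|u|\le N$, nonnegative rewards, and finite values when the constraint is dropped. Rewards need not be additive across products, and transitions need not be independent. Concavity remains a hypothesis of the strong part.

At this level of generality, the monotonicity used in the original proof can fail. Take one period, $S=3$ and $N=2$, and let cannibalization make the reward $0,2,1,0$ for assortments of size $0,1,2,3$. This sequence is concave, so Proposition 2 applies, although filling the shelf is not optimal.

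## 5 Conclusions

Under concavity at all reachable states, strong DP duality follows from one explicit price and one induction, with no result on the value of information. The hypothesis cannot in general be confined to states reached by feasible assortments.

## A Appendix

### A.1 Proof of Proposition 1

The claim holds for $t=0$. Assume it for $t-1$. For every $\lambda\ge0$, the term $\lambda(N-|u|)$ is nonnegative when $|u|\le N$, so

$$J_t^*(x)\le\max_{u\in\{0,1\}^S}\big\{QH_{t-1}^*(x,u)+\lambda(N-|u|)\big\}.$$

Minimizing over $\lambda$ gives $J_t^*(x)\le H_t^*(x)$. Choosing $\lambda=\lambda_t(x)$ in (4) and using $H_{t-1}^*\le H_{t-1}^{\boldsymbol\lambda}$ gives $H_t^*(x)\le H_t^{\boldsymbol\lambda}(x)$. □

### A.2 Proof of Proposition 2

Let $\boldsymbol\lambda$ be the policy (5). By Proposition 1 it suffices to show $H_t^{\boldsymbol\lambda}(x)\le J_t^*(x)$. We use induction on $t$, both sides being zero for $t=0$.

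Write $f(C)=f_t(x;C)$ and $\delta=f(N+1)-f(N)$. Every successor of $x$ inherits the concavity hypothesis, so $H_{t-1}^{\boldsymbol\lambda}\le J_{t-1}^*$ at every successor. Grouping the assortments in (3) by size gives

$$H_t^{\boldsymbol\lambda}(x)\le\max_{0\le C\le S}\big\{f(C)+\delta^+(N-C)\big\}. \tag{6}$$

By concavity, $f(C)\le f(N)+\delta\,(C-N)$ for all $C$.

- If $\delta\ge0$, every term in (6) is therefore at most $f(N)$.
- If $\delta<0$, the terms in (6) are just $f(C)$, and those with $C>N$ are at most $f(N)$.

In both cases $H_t^{\boldsymbol\lambda}(x)\le\max_{C\le N}f(C)=J_t^*(x)$. □

### A.3 Proof of Proposition 3

For $\theta\in[10,15]$, define the margins and the initial state $x$ by

$$r_1=\frac{\theta+1}{22800},\quad (m_1,\alpha_1)=(28500,\theta),\qquad r_2=1,\quad (m_2,\alpha_2)=(1,1).$$

The initial expected profit of product 1 is $a_0=\frac54(1+1/\theta)\in[\frac43,\frac{11}8]$. We check concavity in the last two periods, find a gap at a state reached by overfilling the shelf, and then choose $\theta$ to make $f_3(x;\cdot)$ linear.

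**Notation.** Write the assortments as $00,10,01,11$, and $\vee$ for the maximum. At a given reachable state $y$, let $a$ and $b$ be the expected one-period profits of products 1 and 2. Let $A,A'$ be the values of $a$ after one and two further observations of product 1, and define $B,B'$ likewise for product 2. Then $(a,A,A')$ and $(b,B,B')$ are independent martingales, and $A\ge a\alpha_1/(\alpha_1+1)$.

Both $A$ and $A'$ are conditional expectations of $r_1\gamma_1$, whose standard deviation is $a/\sqrt{m_1}\le a/160$. Hence

$$\mathbb E|A-a|\le a/160,\qquad \mathbb E|A'-a|\le a/160. \tag{7}$$

Since $J_1^*(y)=a\vee b$, the two-period values $q_u=QJ_1^*(y,u)$ are

$$q_{00}=a\vee b,\quad q_{10}=a+\mathbb E[A\vee b],\quad q_{01}=b+\mathbb E[a\vee B],\quad q_{11}=a+b+\mathbb E[A\vee B],$$

and $J_2^*(y)=q_{10}\vee q_{01}$. Averaging the terms $u=00$ and $u=11$ in (4) cancels the price, so

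$$H_\tau^*(y)\ge\tfrac12\big[QH_{\tau-1}^*(y,00)+QH_{\tau-1}^*(y,11)\big]. \tag{8}$$

**Step 1: concavity in periods 1 and 2.** The sequence $f_1(y;\cdot)=(0,\ a\vee b,\ a+b)$ is always concave. For period 2, put

$$\varphi=q_{01}-(a+q_{00})=\mathbb E(B-a)^+-(a-b)^+.$$

Jensen's inequality gives $q_{10}\ge a+q_{00}$, and (7) gives $q_{11}\le a+q_{01}+a/160$. Thus

$$2(q_{10}\vee q_{01})\ge a+q_{00}+q_{01}+|\varphi|\ge q_{00}+q_{11}+|\varphi|-a/160.$$

So $f_2(y;\cdot)$ is concave whenever $|\varphi|\ge a/160$. This holds at each of the three kinds of state feasibly reachable in period 2.

(i) *After $00$ or $10$.* Here $a\ge\frac54$ and $b=1$. By (1), $B$ exceeds $\frac54$ with probability $\frac14$ and has conditional mean $2$ on that event. Hence $\mathbb E(B-a)^+\le\frac3{16}$, and $\varphi\le\frac{19}{16}-a\le-a/20$.

(ii) *After $01$ with $n\le1$ sales.* Here $a=a_0\ge\frac43$ and $b=(1+n)/2\le1$. We have $\mathbb E(B-a)^+\le\mathbb E(B-b)^+=\mathbb E(b-B)^+$, which equals $\frac19$ for $n=0$ and $\frac4{27}$ for $n=1$. Hence $\varphi\le-\frac5{27}$.

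(iii) *After $01$ with $n\ge2$ sales.* Here $a=a_0\le\frac{11}8$ and $b\ge\frac32$, so $\varphi\ge b-a\ge\frac18$.

In case (i) we also have $A\ge\frac54\cdot\frac{10}{11}>b$. Thus $q_{10}=2a>q_{01}$, and

$$J_2^*(y)=2a\quad\text{after }00\text{ or }10. \tag{9}$$

**Step 2: a gap after $11$.** Let $z$ be the successor of $x$ under $11$ with sales $(8900,2)$, an outcome of positive probability. At $z$ we have $a=\frac{187}{114}\in(\frac32,\frac53)$ and $b=\frac32$, so $q_{00}=a$. Since $A\ge\frac{11}{12}a>b$, we have $q_{10}=2a$.

The only values of $B$ below $a$ are $1$ and $\frac43$, each with probability $\frac8{27}$. Therefore

$$q_{01}=2b+\mathbb E(a-B)^+=3+\tfrac8{27}\big(2a-\tfrac73\big)=\tfrac{187}{57}=2a.$$

Jensen's inequality gives $q_{11}>a+q_{01}=3a$. It is strict because $B=\frac53$ has positive probability and $A$ takes values on both sides of $\frac53$. By (8) and Proposition 1,

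$$H_2^*(z)\ge\tfrac12(q_{00}+q_{11})>2a=J_2^*(z). \tag{10}$$

**Step 3: the choice of $\theta$.** From now on the notation refers to the initial state, so $a=a_0$ and $b=1$. Let $w_u=\mathbb E[J_2^*(x^u)]$, so that

$$\begin{aligned}
w_{11}&=\mathbb E\max\big\{A+\mathbb E[A'\vee B\mid A,B],\ \ B+\mathbb E[A\vee B'\mid A,B]\big\},\\
w_{01}&=\mathbb E\max\big\{a+\mathbb E[A\vee B\mid B],\ \ B+\mathbb E[a\vee B'\mid B]\big\}.
\end{aligned}$$

Replacing $A$ and $A'$ by $a$ in either expression gives

$$w=\mathbb E\max\big\{a+(a\vee B),\ \ B+\mathbb E[a\vee B'\mid B]\big\}.$$

We have

$$w\le w_{01}\le w_{11}\le w+a/80. \tag{11}$$

The first two inequalities follow from Jensen's inequality conditionally on $B$, and the third from (7).

In the maximum defining $w$, the second entry minus the first is the quantity $\varphi$ of cases (ii) and (iii). Let $n,n'$ be the first two demands for product 2, so that $B=(1+n)/2$ and $B'=(1+n+n')/3$. The first entry is then the larger exactly when $n\le1$, an event of probability $\frac34$ on which it equals $2a$. Since $\mathbb E[B+B';\,n\ge2]=1$,

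$$w=\tfrac32a+1+\varepsilon,\qquad \varepsilon=\mathbb E\big[(a-B')^+;\ n\ge2\big].$$

Only $(n,n')=(2,0),(2,1),(3,0)$ can contribute to $\varepsilon$. Their probabilities are $\frac1{27},\frac1{27},\frac1{81}$, and $a-B'\le\frac38$ on each, so $0\le\varepsilon\le\frac7{216}$. By (11), the function $g(\theta)=1+w_{11}-3a$ satisfies

$$2-\tfrac32a\ \le\ g(\theta)\ \le\ 2-\tfrac32a+\tfrac7{216}+\tfrac a{80}.$$

At $\theta=15$ we have $a=\frac43$, so $g(15)\ge0$. At $\theta=10$ we have $a=\frac{11}8$, so $g(10)\le-\frac1{16}+\frac7{216}+\frac{11}{640}<0$.

The function $g$ is continuous. Indeed, each expectation in $w_{11}$ is a series of continuous terms that converges uniformly on $[10,15]$, because its integrand grows at most linearly in sales and the probabilities (1) decay geometrically, uniformly in $\theta$. We may therefore fix $\theta$ with $g(\theta)=0$.

**Step 4: conclusion.** By (9), the values $QJ_2^*(x,u)$ for $u=00$ and $u=10$ are $2a$ and $3a$. For $u=01$ the value is $1+w_{01}\le1+w_{11}=3a$, and for $u=11$ it is $a+1+w_{11}=4a$. Hence $f_3(x;\cdot)=(2a,3a,4a)$ is concave, and $J_3^*(x)=3a$. Together with Step 1, this gives concavity at every feasibly reachable state.

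Finally, $H_2^*\ge J_2^*$ everywhere, with strict inequality at $z$ by (10). So (8) yields

$$H_3^*(x)>\tfrac12(2a+4a)=J_3^*(x).\qquad\square$$
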